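# On the Price of Global Recoding in Multidimensional k-Anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

Local recoding allows the rectangles of a $k$-anonymous table to overlap, and global recoding does not. This paper determines what overlap is worth in the worst case, for $n$ records with a fixed number $d\ge2$ of numeric attributes. For the largest perimeter, it is worth only a constant factor. Every dataset can be anonymized by *disjoint* rectangles within a factor $d^{O(d)}$ of the best local recoding, independently of $n$ and $k$, in $O(n\log n)$ expected time. Recursive cutting, as used by Mondrian, cannot achieve this: it loses a factor $\Theta((n/k)^{1-1/d})$. For the average perimeter per record, overlap is worth a factor $\Theta(k)$, provided that no point occurs more than $k$ times.

## 1 Introduction

A table is made $k$-anonymous by dividing its records into groups of at least $k$ and publishing the bounding rectangle of each group in place of its quasi-identifiers. The publisher must first decide whether these rectangles may overlap.

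Under *global recoding* [10] they may not. The published value is then a function of the true value, and the table is a histogram over disjoint regions. Under *local recoding* they may, which can preserve more information. In Table 1, local recoding produces two rectangles whose side lengths add up to 5. A global recoding must keep the two identical records together. The rectangle of the other two would contain them, so all four records end up in one rectangle, twice as large.

| Age | Weight | Local recoding | Global recoding |
|---|---|---|---|
| 25 | 70 | [25, 30], 70 | [25, 30], [70, 75] |
| 30 | 70 | [25, 30], 70 | [25, 30], [70, 75] |
| 30 | 70 | 30, [70, 75] | [25, 30], [70, 75] |
| 30 | 75 | 30, [70, 75] | [25, 30], [70, 75] |

**Table 1. Two 2-anonymous releases of four records.**

Du, Xia, Tao, Zhang and Zhu [3] introduced the problem of minimizing the largest perimeter under local recoding, and gave a $6d$-approximation. They chose local recoding because it contains global recoding as a special case and so can only be better. This leaves open how much better it is. A cut that avoids overlap may separate a record from all its neighbors, and repairing that damage can create overlap elsewhere. It is not evident that the repairs ever stop.

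We call the worst-case ratio between the optimum of a restricted model and the optimum of local recoding the *price* of that model. For fixed $d\ge2$ we obtain three results.

- First, the price of global recoding for the largest perimeter is a constant. Our AWT algorithm finds disjoint rectangles within a factor $d^{O(d)}$ of the local optimum in $O(n\log n)$ expected time. To our knowledge, this is the first constant-factor approximation for global recoding under this metric.
- Second, the usual ways of producing disjoint rectangles have polynomial price. It is $\Theta((n/k)^{1-1/d})$ for recursive cutting, whatever the splitting rule, and $\Theta(n/k)$ for recoding each attribute separately.
- Third, for the average perimeter per record, the price of global recoding is $\Theta(k)$ when no point occurs more than $k$ times. Here recursive cutting already attains the bound.

The first result is the main one. It rests on a tiling of space by rectangles in which every wall can be moved independently and belongs to only a bounded number of tiles. We do not determine how its constant grows with $d$: the price lies between $2d$ and $11d\,4^d d!$.

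Section 2 defines the models, and Section 3 gives the lower bounds. Section 4 presents AWT. Section 5 treats the average perimeter, and Section 6 discusses earlier work and open questions.

## 2 Problem Definition

A dataset $S$ consists of $n\ge k$ records, each a point of $\mathbb R^d$. Different records may coincide. We assume $k,d\ge2$. A *rectangle* is a product of $d$ intervals, and the MBR of a set is its closed minimum bounding rectangle. The perimeter $PR(X)$ is the sum of the $d$ side lengths of the MBR of $X$.

**Definition 1 (Recoding Models)** A *$k$-anonymous partition* ($k$-AP) divides $S$ into clusters of at least $k$ records. Local recoding allows every $k$-AP. A $k$-AP is

1. *global* if the MBRs of its clusters are pairwise disjoint;
2. a *tree* $k$-AP if it is obtained by recursive cuts, each separating $x_i\le t$ from $x_i>t$ for some axis $i$ and value $t$;
3. a *grid* $k$-AP if its clusters are the nonempty cells of a product of partitions of the axes into intervals.

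Every grid $k$-AP is a tree $k$-AP, and every tree $k$-AP is global. Global $k$-APs are the strict multidimensional partitionings of [10]. Strict Mondrian produces tree $k$-APs, and single-dimensional recoding produces grid $k$-APs.

**Definition 2 (Metrics)** For a $k$-AP $P$, let
$$\mathrm{MAXSIZE}(P)=\max_{X\in P}PR(X),\qquad \mathrm{SUMSIZE}(P)=\sum_{X\in P}|X|\cdot PR(X).$$
Their minima over all $k$-APs are denoted by $OPT_{\max}$ and $OPT_{\rm sum}$.

MAXSIZE is the metric of [3]. SUMSIZE is $n$ times the average perimeter per record. For normalized numeric attributes, it is the certainty penalty of [12].

**Problem 1 (Price of a Model)** For each model and metric, find the worst-case ratio between the best $k$-AP in the model and the best unrestricted $k$-AP.

Let $Q(x,\delta)$ be the closed cube of $\ell_\infty$-radius $\delta$ centered at $x$. For a record $x$, let $r(x)$ be the least $\delta$ for which $Q(x,\delta)$ contains at least $k$ records, counting $x$. Put $\rho=\max_x r(x)$. Any cluster containing $x$ has perimeter at least $r(x)$, so
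$$OPT_{\max}\ge\rho,\qquad OPT_{\rm sum}\ge\sum_{x\in S}r(x).\tag{1}$$

## 3 Limits of the Restricted Models

This section shows what each model must lose. Theorem 1 concerns MAXSIZE and Theorem 2 concerns SUMSIZE. Neither needs a complexity assumption.

**Theorem 1** *In each of the following cases there is a dataset with $OPT_{\max}>0$ and the stated property.*

1. *For $n\ge4k$, every grid $k$-AP has MAXSIZE at least $(\lfloor n/2k\rfloor-1)\,OPT_{\max}$.*
2. *For $n\ge3^dk$ and $q=\lfloor(n/k)^{1/d}\rfloor$, every tree $k$-AP has MAXSIZE at least $\frac{q^{d-1}-2}{2d}\,OPT_{\max}$.*
3. *For $k>2d$ and $n\ge2dk$, every global $k$-AP has MAXSIZE at least $2d\cdot OPT_{\max}$.*

*Proof.* The first two datasets consist of *groups*. A group has at least $k-1$ records at a point called its base, and one record at a nearby point called its tip. Surplus records are placed at bases. If a cut separates a tip from its base, the cluster of that tip must contain a record of another group.

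(1) Let $g=\lfloor n/2k\rfloor$, and use only the first two axes. For $0\le j<g$, create two groups with bases $(jg,j)$ and $(jg,j+g)$. Each tip is one unit above its base, so $OPT_{\max}\le1$. Records of different groups are at distance at least $g-1$.

Any cut of the second axis with records on both sides separates some tip from its base. Without such a cut, the two groups with the same $j$ share a cluster. Either way MAXSIZE is at least $g-1$.

(2) We use the point set of Laber and Murtinho [9]. For $a\in\{0,\dots,q-1\}^d$, create a group whose base $v_a$ has $i$-th coordinate
$$\sum_{j=0}^{d-1}a_{i+j}\,q^{d-1-j},$$
with indices taken cyclically. Its tip is $v_a+(1,\dots,1)$, so $OPT_{\max}\le d$.

For $a\ne b$, choose $i$ maximizing $|a_i-b_i|$. Since $q\ge3$, the $i$-th coordinates of $v_a$ and $v_b$ differ by at least
$$|a_i-b_i|\,(q^{d-1}-q^{d-2}-\dots-1)\ge q^{d-1}/2.$$
Hence a cluster that meets two groups has perimeter at least $q^{d-1}/2-1$.

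On every axis the bases take all the values $0,\dots,q^d-1$. The first cut with records on both sides therefore separates a tip from its base. If there is no such cut, there is only one cluster. In both cases some cluster meets two groups.

(3) Put one record at each point $\pm e_i$ and all the others at the origin. Joining each of the $2d$ outer records to $k-1$ records at the origin gives $OPT_{\max}\le1$. A global $k$-AP keeps all records at the origin together. Fewer than $k$ records remain, so it has a single cluster, of perimeter $2d$. ∎

**Theorem 2** *There is a dataset in which no point occurs more than $k$ times, $OPT_{\rm sum}>0$, and every global $k$-AP has SUMSIZE at least $\frac{k-1}{2}\,OPT_{\rm sum}$.*

*Proof.* Put $k$ records at $(j,0)$ for each $1\le j\le k$, and one *outlier* at $(j,k)$ for each $1\le j\le k-1$.

Cluster the outliers with one record at $(1,0)$. Cluster the remaining records at $(1,0)$ with those at $(2,0)$, and leave every other location as a cluster of its own. This gives $OPT_{\rm sum}\le k(2k-2)+(2k-1)<2k^2$.

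In a global $k$-AP, the cluster of the outlier $(j,k)$ contains a record of height 0, because there are only $k-1$ outliers. Its MBR therefore has perimeter at least $k$ and contains $(j,0)$. By disjointness, all $k$ records at $(j,0)$ belong to this cluster. Thus SUMSIZE is at least $k^2(k-1)$. ∎

## 4 The AWT Algorithm

This section develops the **Adjustable-Wall Tiling (AWT)** algorithm. It covers space with tiles somewhat larger than $\rho$ and places their walls at random. A tile is unlikely to hold between 1 and $k-1$ records. When one does, the algorithm moves the walls of that tile.

In an ordinary grid, moving one wall changes arbitrarily many tiles. We first construct a tiling in which it changes only a bounded number.

### 4.1 A Tiling with Short Walls

**Definition 3 (Adjustable Tiling)** An *adjustable tiling* of $\mathbb R^d$ consists of *walls* and *cells*. Each wall $w$ has an axis and an integer *slot* $s(w)$. For each axis $i$, each cell has a lower wall $l_i$ and an upper wall $u_i$ of that axis, with $s(l_i)<s(u_i)$.

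A *placement* assigns to each wall a position $t(w)\in[s(w),s(w)+1)$. It gives the cell the *tile* $\prod_i(t(l_i),t(u_i)]$. We require that the tiles partition $\mathbb R^d$ under **every** placement.

The *envelope* of the cell is $\prod_i(s(l_i),s(u_i)+1)$. It contains the tile under every placement.

**Lemma 1** *For every $d\ge1$ there is an adjustable tiling $T_d$, with walls colored from $\{0,\dots,2^d-1\}$, such that:*

- *(a) the $2d$ walls of each cell have distinct colors;*
- *(b) each wall belongs to at most $\Delta_d=2^d(d-1)!$ cells;*
- *(c) each envelope has perimeter at most $2^d$;*
- *(d) each point lies in at most $2^d$ envelopes.*

*Proof.* In $T_1$, each integer $j$ is a wall with slot $j$ and color $j\bmod2$. The cells are the pairs of consecutive walls. All the requirements hold.

To pass from $T_d$ to $T_{d+1}$, think of the new axis as time. Each wall of $T_d$ jumps periodically to a new position, at times determined by its color. A jump cuts only the cells to which that wall belongs.

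*Walls.* Let $h=2^d$. For each wall $w$ of $T_d$ and each integer $s\equiv\mathrm{col}(w)\pmod h$, create:

- a *copy* $w_s$, with the axis, slot and color of $w$;
- a *floor* $f(w,s)$, with axis $d+1$, slot $s$ and color $h+\mathrm{col}(w)$.

*Cells.* For a cell $c$ of $T_d$, let $Z(c)$ be the set of integers congruent modulo $h$ to the color of some wall of $c$. By (a), each $s\in Z(c)$ determines a unique such wall, denoted $w(c,s)$. Let $s^+$ be the next element of $Z(c)$ after $s$. Since $Z(c)$ contains $2d\ge2$ residue classes, we have $s^+-s\le h-1$ and $w(c,s^+)\ne w(c,s)$.

Create a cell $(c,s)$ for every $s\in Z(c)$. On axis $d+1$, its walls are $f(w(c,s),s)$ and $f(w(c,s^+),s^+)$. In place of each wall $u$ of $c$, it has the copy $u_\sigma$, where $\sigma$ is the largest integer at most $s$ that is congruent to $\mathrm{col}(u)$ modulo $h$.

*The tiles partition space.* Fix a placement $t$ and a time $z$. For each wall $u$ of $T_d$, there is a unique $\sigma_u\equiv\mathrm{col}(u)\pmod h$ with
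$$t(f(u,\sigma_u))<z\le t(f(u,\sigma_u+h)).$$
Setting $t_z(u)=t(u_{\sigma_u})$ defines a placement of $T_d$.

Now fix $c$, and write $\tau_s=t(f(w(c,s),s))$ for $s\in Z(c)$. Since $\tau_s\in[s,s+1)$, exactly one $s$ satisfies $\tau_s<z\le\tau_{s^+}$. Let $u_\sigma$ be a copy used by this cell $(c,s)$. Then $\sigma\le s<s^+\le\sigma+h$ and $w(c,\sigma)=w(c,\sigma+h)=u$. It follows that $\tau_\sigma<z\le\tau_{\sigma+h}$, that is, $\sigma=\sigma_u$.

The section of the tile of $(c,s)$ at time $z$ is therefore the tile of $c$ under $t_z$. By induction, these sections partition $\mathbb R^d$.

*The four properties.* The copies in a cell have distinct colors below $h$, and its two floors have distinct colors in $[h,2h)$. This gives (a).

A copy $u_\sigma$ belongs to $(c,s)$ exactly when $u$ belongs to $c$ and $s\in Z(c)\cap[\sigma,\sigma+h)$. There are at most $2d\Delta_d=\Delta_{d+1}$ such cells. A floor belongs to at most $2\Delta_d$ cells. This gives (b).

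The envelope of $(c,s)$ is the envelope of $c$ times the interval $(s,s^++1)$, whose length is at most $h$. This gives (c).

For fixed $c$, a time $z$ lies in this interval only if $s$ or $s^+$ is the largest element of $Z(c)$ below $z$. This gives (d). ∎

Walls and cells have names consisting of $O(d)$ integers. By following the induction, we can list the cells whose envelopes contain a given point, together with their walls, in $2^{O(d)}$ time.

### 4.2 Placing the Walls

Call a cell *active* if its envelope contains a record. Call it *bad* under a placement if its tile contains between 1 and $k-1$ records. We use the constructive form of the Lovász Local Lemma [4].

**Fact 1 (Moser and Tardos [11])** *Consider finitely many events determined by independent random variables. Suppose that each event has probability at most $1/(eN)$ and shares variables with at most $N-1$ other events, where $N>1$. Sample all variables and, while some event holds, resample the variables of one such event. Then each event is resampled at most $1/(N-1)$ times in expectation. In particular, some assignment avoids all the events.*

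This is Theorem 1.2 of [11] with every weight equal to $1/N$.

**Lemma 2** *Suppose that an adjustable tiling has finitely many active cells, and that each wall belongs to at most $\Delta$ of them. Let $K\ge11d^2\Delta$ be an integer, and suppose that $\rho\le1/K$. Choose each $t(w)$ independently and uniformly from*
$$s(w)+\{0,1/K,\dots,(K-1)/K\}.$$
*Then the events "$c$ is bad", for active cells $c$, satisfy Fact 1 with $N=2d\Delta$. Hence some placement has no bad cell.*

*Proof.* Fix a cell. Number the $K$ positions of each of its walls from the innermost to the outermost. Its tile is then determined by a uniformly random vector $\xi\in\{0,\dots,K-1\}^{2d}$.

Divide these vectors into maximal chains $\xi,\ \xi+\mathbf 1,\ \xi+2\cdot\mathbf 1,\dots$, where $\mathbf 1$ is the all-ones vector. The first vector of each chain has a zero entry, so there are at most $2dK^{2d-1}$ chains.

One step along a chain moves every wall outward by $1/K$. If a tile contains a record $x$, all later tiles in its chain contain $Q(x,1/K)$, and hence at least $k$ records. Each chain thus has at most one bad vector, and
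$$\Pr[c\text{ is bad}]\le\frac{2d}{K}\le\frac{4}{11N}<\frac1{eN}.$$
Finally, the $2d$ walls of the cell belong to at most $N$ active cells, including the cell itself. ∎

### 4.3 The Algorithm and Its Guarantee

Figure 1 gives the algorithm. Step 1 estimates $\rho$ by random pruning, in the spirit of [8]. Steps 2 and 3 lay the tiling over the data, and Step 4 repairs it.

> **Algorithm AWT**
>
> **Input:** Dataset $S$ and integer $k$.
>
> **Return:** A global $k$-AP.
>
> 1. Set $F=S$. While $F\ne\emptyset$, pick $x\in F$ uniformly and set $R=r(x)$. Impose a grid of side $R$, and delete from $F$ each record whose surrounding block of $3^d$ grid cubes contains at least $k$ records of $S$. (If $R=0$, delete the records occurring at least $k$ times.)
> 2. If the final $R$ is 0, return the classes of identical records. Otherwise set $K=11d^2\Delta_d$ and divide all coordinates by $2RK$.
> 3. List the active cells of $T_d$, and place their walls at random as in Lemma 2.
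> 4. While some cell is bad, resample its $2d$ walls.
> 5. Return the sets of records in the nonempty tiles.

**Figure 1. The AWT Algorithm.**

**Theorem 3** *Let $C_d=11d\,4^dd!$. Every dataset has a global $k$-AP with*
$$\mathrm{MAXSIZE}\le C_d\,\rho\le C_d\,OPT_{\max}.$$
*AWT returns a global $k$-AP with MAXSIZE at most $2C_d\,OPT_{\max}$. Its expected running time is $2^{O(d)}n\log n$ on a real RAM with the floor function and hashing.*

*Proof.* *Existence.* If $\rho=0$, the classes of identical records form the required partition. Otherwise divide all coordinates by $\rho K$, where $K=11d^2\Delta_d$. By Lemmas 1 and 2, some placement of $T_d$ has no bad cell.

The nonempty tiles then define a $k$-AP. It is global because each MBR lies inside its tile. By Lemma 1(c), every perimeter in the original units is at most $2^dK\rho=C_d\rho$. Now apply (1).

*Step 1.* A round deletes every $y\in F$ with $r(y)\le R$, and only records with $r(y)\le2R$. Thus $R$ increases from round to round, and its final value satisfies $R\le\rho\le2R$. The argument above, with $2R$ in place of $\rho$, gives the claimed quality.

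In each round the expected size of $F$ falls by at least half, so the expected number of rounds is $O(\log n)$. A round takes $2^{O(d)}n$ expected time, using linear-time selection to find $r(x)$ and hashing to count records.

*Steps 3 and 4.* Let $n_c$ be the number of records in the envelope of $c$. Lemma 1(d) gives $\sum_cn_c\le2^dn$. Store these records with each active cell, store the active cells with each wall, and maintain a list of bad cells.

After a resampling, retest the cells stored with the resampled walls. Testing $c$ takes $O(dn_c)$ time. The lists of the walls of $c$ have at most $N=2d\Delta_d$ entries in total, and each entry is resampled at most $1/(N-1)$ times in expectation. Hence $c$ is retested at most twice in expectation. These steps take $2^{O(d)}n$ expected time. ∎

The optimal global $k$-AP costs at least $OPT_{\max}$. AWT is therefore a $2C_d$-approximation for global recoding as well as for local recoding.

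The existence proof also applies to other privacy requirements.

**Corollary 1** *Let $\mathcal F$ be a family of sets of records that is closed under taking supersets. If $S$ has a partition into members of $\mathcal F$ with MAXSIZE $\lambda$, then it has such a partition with disjoint MBRs and MAXSIZE at most $C_d\lambda$.*

*Proof.* For each record $x$, the records in $Q(x,\lambda)$ form a member of $\mathcal F$. Call a cell bad if the records in its tile form a nonempty set outside $\mathcal F$. The proofs of Lemma 2 and of existence in Theorem 3 go through with $\lambda$ in place of $\rho$. ∎

For example, each cluster may be required to contain both $k$ records and $\ell$ distinct sensitive values.

Lemma 2 also shows that the first two bounds of Theorem 1 are tight.

**Theorem 4** *Let $m=n/k$. Every dataset has a grid $k$-AP with MAXSIZE at most $m\cdot OPT_{\max}$, and a tree $k$-AP with MAXSIZE at most $2^{O(d)}m^{1-1/d}\,OPT_{\max}$.*

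*Proof.* Take an optimal $k$-AP. It has at most $m$ clusters, each of perimeter at most $\lambda=OPT_{\max}$. On each axis, cut in every gap of the union of the projected MBRs.

Each nonempty cell of this grid contains a union $U$ of optimal clusters. On every axis, the extent of $U$ is at most the sum of the extents of all optimal clusters. Hence $PR(U)\le m\lambda$. This proves the first claim, and also the second if $\lambda=0$.

For $\lambda>0$, treat each $U$ as a separate dataset. Its value of $\rho$ is at most $\lambda$. Put $K=\lceil22d^24^{d-1}m^{1-1/d}\rceil$ and divide the coordinates by $\lambda K$. Use the ordinary grid as an adjustable tiling, with one wall for each axis and integer slot. Its envelopes are cubes of side 2.

The extent of $U$ on each axis is now at most $m/K$. Each wall therefore belongs to at most
$$2(m/K+3)^{d-1}\le2\cdot4^{d-1}m^{1-1/d}$$
active cells. Lemma 2 gives a grid $k$-AP of $U$ with MAXSIZE at most $2dK\lambda$ in the original units. Together, these grids form a tree $k$-AP of $S$. ∎

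## 5 The Average Perimeter

We now match Theorem 2. A restriction on repeated points is necessary. With $n-1$ identical records and one other, where $n\ge2k$, global recoding loses a factor $n/k$.

**Theorem 5** *If no point occurs more than $k$ times, there is a tree $k$-AP with*
$$\mathrm{SUMSIZE}=O(kd^4\log d)\cdot OPT_{\rm sum}.$$

We construct the tree at random. Each record carries a movable *image*, initially equal to the record. A node $U$ with at least $k$ records is processed as follows, starting with $U=S$.

1. Let $a_i$ and $b_i$ be the $k$-th smallest and $k$-th largest $i$-th coordinates of the images in $U$. The *core* of $U$ is $\prod_i[a_i,\max(a_i,b_i)]$. Move every image to its nearest point in the core.
2. Let $L$ be the longest side of the core. If $L=0$, output $U$ as a cluster and call the core its *center*. Otherwise let $i$ be an axis with side $L$.
3. For $j\ge1$, put $\ell_j=2^{-j}L$ and $\mu_j=2^{-j(d+1)}L/24$. The *windows of level $j$* are the closed cubes of side $2\ell_j$ with lower corners $a+\ell_jz$, for $z\in\{0,\dots,2^j-1\}^d$. In each such window containing at least $k$ images, find their $k$-th smallest and $k$-th largest $i$-th coordinates. *Forbid* all values within distance $\mu_j$ of either one.
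4. Choose $t$ uniformly from the unforbidden values in the middle third of $[a_i,b_i]$. Split the images by the cut at $t$, and process both parts.

The forbidden values have measure at most $\sum_j2^{jd}\cdot4\mu_j=L/6$. Thus $t$ is uniform on a set of measure at least $L/6$. Both parts have at least $k$ records, because $a_i<t<b_i$.

Cores are nested along any path, so the image of a record is always its nearest point in the current core. Since $t$ is interior to $[a_i,b_i]$, the cut splits the records exactly as it splits their images. The result is a tree $k$-AP.

Each cut reduces a longest side of the core to at most two thirds of its length. Consequently, $L$ shrinks by a factor of at least $3/2$ in every $d$ consecutive cuts along a path.

**Lemma 3** *If no point occurs more than $k$ times, every output cluster has at most $(2d+1)k$ records.*

*Proof.* We claim that, at every node and on every axis, at most $k-1$ of the node's records lie below its core. This holds at the root by definition. If a child has the same lower endpoint as its parent, it inherits the claim. If the endpoint has risen, every record below it had an image below it before Step 1, and there are at most $k-1$ such images.

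The same argument applies above the core. A cluster therefore has at most $2d(k-1)$ records away from its center, and at most $k$ at its center. ∎

**Lemma 4** *Let $c(x)$ be the center of the cluster of $x$. Then $\mathbb E\|x-c(x)\|_\infty=O(d^2\log d)\,r(x)$.*

*Proof.* Follow the nodes containing $x$. Call a radius $\delta$ *valid* at a node if $Q(x,\delta)$ contains the image of $x$ and at least $k$ images of the node altogether. Say that a cut *hits* if its hyperplane meets this cube. Put $y=\delta/L$ and $\gamma=1/(d+1)$. We need four observations.

**(A) Step 1 preserves validity.** A cube containing $k$ images meets the core's interval on every axis. Moving its images to the core keeps them in the cube. In particular, $r(x)$ is valid at the root.

**(B) A valid radius gives $\|x-c(x)\|_\infty\le\delta+L$.** After Step 1, both $c(x)$ and the image of $x$ lie in the core.

**(C) A cut hits with probability at most $12y$.** If it does not hit, $\delta$ is valid at the child containing $x$.

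**(D) If $0<2\delta\le\mu_1$ and the cut hits, then $\delta+16Ly^\gamma$ is valid at that child.** To see this, take the largest $j$ with $\mu_j\ge2\delta$. The images in $Q(x,\delta)$ lie in the core and have $\ell_\infty$-diameter at most $\ell_j$. They therefore lie in one window $W$ of level $j$.

At least $k$ images in $W$ are within $\mu_j$ of the cut. Hence the $k$-th smallest $i$-th coordinate in $W$ is at most $t+\mu_j$. Since $t$ is not forbidden, this coordinate is less than $t$. Likewise, the $k$-th largest is greater than $t$.

Thus $W$ has at least $k$ images on each side, and $\delta+2\ell_j$ is valid at the child. Finally, $\mu_{j+1}<2\delta$ gives $2\ell_j<4L(48y)^\gamma\le16Ly^\gamma$, using $d\ge2$. This proves (D).

If $r(x)=0$, then almost surely no cut hits and $c(x)=x$. Otherwise set $\varepsilon=(576\,d(d+1))^{-(d+1)}$, and divide the path into two phases.

*First phase.* Write $L_p$ for the value of $L$ at depth $p$. Start with $\delta_0=r(x)$, and let $y_p=\delta_p/L_p$. While $\delta_p\le\varepsilon L_p$, set
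$$\delta_{p+1}=\begin{cases}\delta_p+16L_py_p^\gamma&\text{if the cut hits,}\\ \delta_p&\text{otherwise.}\end{cases}$$
Our choice of $\varepsilon$ makes (D) applicable, so these radii are valid. Let $T$ be the first depth with $\delta_T>\varepsilon L_T$. It is reached at the leaf at the latest. By (C), for $p<T$,
$$\mathbb E[\delta_{p+1}\mid\text{past}]\le\delta_p(1+192y_p^\gamma).$$
Hence $\delta_p/\prod_{p'<p}(1+192y_{p'}^\gamma)$, stopped at the bounded time $T$, is a supermartingale.

The sequence $y_p$ is nondecreasing and grows by a factor of at least $3/2$ every $d$ steps. On every path, therefore,
$$\sum_{p<T}y_p^\gamma\le\frac{d\,\varepsilon^\gamma}{1-(2/3)^\gamma}\le3d(d+1)\varepsilon^\gamma=\frac1{192}.$$
The product in the denominator is thus at most $e$, and $\mathbb E\,\delta_T\le e\,r(x)$.

*Second phase.* Condition on the first phase and keep $\delta=\delta_T$ fixed. It stays valid until the first hit. By (B), the final distance is at most $\delta$ if no cut hits, and at most $\delta+L_p$ if the first hit occurs at depth $p$.

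A first hit with $L_p<\delta$ adds at most $\delta$. By (C), each depth with $L_p\ge\delta$ adds at most $12\delta$ in expectation. Since $L_T<\delta/\varepsilon$, there are at most $d(1+\log_{3/2}(1/\varepsilon))=O(d^2\log d)$ such depths. The conditional expected distance is therefore $O(d^2\log d)\,\delta_T$. Taking expectations completes the proof. ∎

*Proof of Theorem 5.* A cluster $X$ with center $c$ satisfies $PR(X)\le\sum_{x\in X}\|x-c\|_1$. By Lemmas 3 and 4,
$$\mathbb E[\mathrm{SUMSIZE}]\le(2d+1)k\cdot d\sum_x\mathbb E\|x-c(x)\|_\infty=O(kd^4\log d)\sum_xr(x).$$
Some outcome is no worse than the expectation, and (1) finishes the proof. ∎

## 6 Related Work and Conclusions

Earlier guarantees address either the geometric size of the clusters or the disjointness of their rectangles. Du et al. [3] bound the largest perimeter, and Aggarwal et al. [1] bound the largest radius, but both allow overlap. LeFevre et al. [10] and Du, Eppstein, Goodrich and Lueker [2] produce disjoint rectangles, but bound the number of records in each rather than its size. Van Dijk et al. [13] compare unrestricted minimum-size clusterings of graphs with connected and convex ones.

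Our results on trees are closest to work on explainable clustering, which limits the number of clusters and imposes no minimum size. Laber and Murtinho [9] proved the exponent $1-1/d$ for center clustering by decision trees. Theorem 1(2) adapts their construction. Theorem 4 follows their plan of clean cuts followed by a grid, with Lemma 2 added to enforce anonymity. Esfandiari, Mirrokni and Narayanan [5] obtained a factor $O(d\log^2d)$ for median clustering by random cuts. Section 5 shares their record-by-record analysis, but must also keep $k$ records in every leaf.

The tools behind AWT have precedents as well. Gupta, Krauthgamer and Lee [7] apply the Local Lemma to random decompositions of doubling metrics. Gao and Jackson [6] make local adjustments to the faces of rectangular regions in their marker constructions. The new ingredients here are the tiling of Lemma 1 and its combination with the chain argument of Lemma 2.

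Table 2 collects the prices. For the largest perimeter in fixed dimension, disjointness costs only a constant factor, while insisting on a tree of cuts costs a polynomial one. For the average perimeter, local recoding has a real advantage that grows linearly with $k$.

| Model | MAXSIZE | SUMSIZE (no point more than $k$ times) |
|---|---|---|
| Grid | $\Theta(n/k)$ | not studied |
| Tree | $\Theta((n/k)^{1-1/d})$ | $\Theta(k)$ |
| Global | $\Theta(1)$ | $\Theta(k)$ |

**Table 2. Prices relative to local recoding, for fixed $d\ge2$. The last column is the worst case over all $n$.**

Two questions remain. The first is whether the constant in Theorem 3 can be made polynomial in $d$. The present constant is too large to be a practical guarantee. The second concerns the $\ell_p$-norm of the records' perimeters. The cases $p=1$ and $p=\infty$ treated here suggest a price of $\Theta(k^{1/p})$ under the same restriction on repeated points, but we have not proved this for intermediate $p$.
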